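\documentclass[twoside]{article}
\usepackage[margin=3.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}\newcommand{\bK}{\mathbf K}
\newcommand{\bM}{\mathbf M}\newcommand{\bN}{\mathbf N}\newcommand{\bP}{\mathbf P}
\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}
\newcommand{\bb}{\mathbf b}\newcommand{\br}{\mathbf r}\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}\newcommand{\ii}{\mathrm i}\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\range}{range}\DeclareMathOperator{\spann}{span}
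\DeclareMathOperator{\re}{Re}\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\mean}{mean}

\title{Iteration Counts of Weighted, Preconditioned and Deflated\\
GMRES for Positive Definite Systems: Bounds from the\\
Whole Pencil Spectrum, Sharp up to Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matching upper and lower bounds are proved for the iteration count of unrestarted, weighted, preconditioned and deflated GMRES in exact arithmetic. The setting is that of Spillane and Szyld: the Hermitian part $\bM$ of the coefficient matrix is positive definite, the preconditioner $\bH$ is Hermitian positive definite and serves as the weight, and the deflation is of one of the two types that they consider. Their estimate involves $\kappa(\bH\bM)$ and the largest undeflated eigenvalue of the pencil formed by the skew-Hermitian and Hermitian parts. Here all undeflated eigenvalues are used. Given any upper bounds for their moduli and for $\kappa(\bH\bM)$, the worst-case iteration count is determined up to an absolute constant factor. For conforming discretizations of two-dimensional convection-diffusion with a divergence-free convection field of size $\eta$, at fixed $\kappa(\bH\bM)$ and tolerance, the guaranteed count is $O(\eta^{2/3})$. The one-step estimate gives $O(\eta^2)$ and the field of values gives $O(\eta)$.
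\end{abstract}

\tableofcontents

\section{Introduction}

This paper is concerned with the number of iterations that GMRES \cite{SaadSchultz} needs to solve
\begin{equation}\label{eq:system}
\bA\bx=\bb,\qquad \bA=\bM+\bN\in\mathbb C^{n\times n},
\end{equation}
where $\bM$ is Hermitian positive definite (hpd) and $\bN$ is skew-Hermitian. The method is preconditioned by an hpd matrix $\bH$, it minimizes the residual in the $\bH$-norm, and it may be deflated. Following \cite{SS1}, we call it WPD-GMRES.

Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of $\bN\bz=\lambda\bM\bz$, by nonincreasing modulus. Extending \cite{Spillane}, Spillane and Szyld \cite[Theorems 4 and 6]{SS1} proved that, when the first $m$ eigenvectors are deflated,
\begin{equation}\label{eq:SS}
\frac{\|\br_k\|_\bH^2}{\|\br_{k-1}\|_\bH^2}\le 1-\frac{1}{\kappa(\bH\bM)\,(1+|\lambda_{m+1}|^2)} .
\end{equation}
In \cite{SS2} they improved on this by enclosing the field of values in a rectangle and applying the Crouzeix--Palencia theorem \cite{CP}, whose constant has since been lowered to $2$; see \cite{LS} and the independent proof by Jin cited there. For large $|\lambda_{m+1}|$, the iteration count becomes linear rather than quadratic in $|\lambda_{m+1}|$, as in the improvement of Elman's bound in \cite{BGT}. Sharp counts for normal matrices with spectrum in a sector were recently obtained in \cite{CEMMU}. Each of these results depends on an enclosing region, and so cannot register how quickly the $|\lambda_j|$ decay.

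A second line of work does exploit decay. For Hermitian problems, see \cite{AL,BK}. For $\bH=\bM^{-1}$ the preconditioned operator is normal, and superlinear bounds are given in \cite{Widlund,Moret,FKLR}. For other $\bH$ it is in general not normal. One then has the bounds for compact perturbations of Nevanlinna \cite{Nevanlinna}, which rest on complex analysis, and of Moret \cite{Moret} and Blechta \cite{Blechta}, which are products of singular values. To our knowledge, none of these identifies the worst-case count for a given rate of decay and a given $\kappa(\bH\bM)$.

Our objective is to identify it. Suppose that $\kappa(\bH\bM)\le\kappa$ and $|\lambda_{m+j}|\le\tau_j$, where $(\tau_j)$ is nonincreasing, and let $\ell$ be a positive integer. Let $k_1$ be the first integer $p\ge\ell$ with
\begin{equation}\label{eq:k1}
p\ \ge\ \ell\,\sqrt\kappa\;(1+\tau_p^2)^{1/4}\,
\exp\Bigl(\frac1\pi\sum_{j=\ell+1}^{p}\frac{\arctan\tau_j}{j}\Bigr).
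\end{equation}
We prove that $29k_1$ iterations reduce the residual by the factor $e^{-\ell}$. We also prove that, for $\kappa\ge2$, some problem satisfying the same hypotheses needs a fixed multiple of $k_1$ iterations. A second, simpler quantity completes the answer for $1\le\kappa<2$.

In Section~\ref{sec:general} we establish two residual inequalities for any operator with positive definite Hermitian part. They come from a rank-one modification of the Arnoldi matrix, which turns the problem into one about eigenvalues without any assumption of normality. The main result, Theorem~\ref{th:main}, is stated in Section~\ref{sec:main}, and its lower bound is proved in Section~\ref{sec:lower}. Section~\ref{sec:illustr} works out its consequences for deflation, for skew-Hermitian parts of low rank, and for convection-diffusion.

In short, the contribution is to replace the single number $|\lambda_{m+1}|$ in \eqref{eq:SS} by the whole undeflated spectrum, in a way that is optimal up to absolute constants. The constants are not optimized. Unlike \eqref{eq:SS}, the new counts do not apply to restarted GMRES. Exact arithmetic is assumed throughout.

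\section{Preliminaries}

We first recall the notion of phases; see \cite{WCKQ}. Let $\bG$ act on a finite-dimensional complex Hilbert space, whose inner product is linear in its first argument. We write $\re\bG=(\bG+\bG^*)/2$ and $\im\bG=(\bG-\bG^*)/(2\ii)$, and denote the singular values by $\sigma_1(\bG)\ge\sigma_2(\bG)\ge\cdots$. If $\re\bG$ is positive definite, then
\begin{equation}\label{eq:factor}
\bG=(\re\bG)^{1/2}(\bI+\ii\bK)(\re\bG)^{1/2}
\end{equation}
with $\bK$ Hermitian. The \emph{phases} $\psi_1(\bG)\ge\psi_2(\bG)\ge\cdots$ are the arctangents of the eigenvalues of $\bK$. By the Courant--Fischer theorem,
\begin{equation}\label{eq:CF}
\psi_j(\bG)=\max_{\dim\mathcal S=j}\ \min_{\bx\in\mathcal S\setminus\{\mathbf 0\}}\arg\langle\bG\bx,\bx\rangle .
\end{equation}
Arguments are always taken in $(-\pi,\pi]$. The next fact is known, and we include its short proof.

\begin{lemma}\label{lem:det}
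If $\re\bG$ is positive definite, the arguments of the eigenvalues of $\bG$ have the same sum as its phases.
\end{lemma}

\begin{proof}
For $0\le s\le1$, the spectrum of $\re\bG+\ii s\im\bG$ lies in the open right half-plane. For this operator both sums are continuous in $s$ and vanish at $s=0$. By \eqref{eq:factor}, both equal the argument of the determinant modulo $2\pi$. Hence they coincide.
\end{proof}

\subsection{Weighted and Deflated GMRES}

Let $\bY,\bZ\in\mathbb C^{n\times m}$ have full rank, $0\le m<n$, and set $\bP_D=\bI-\bA\bZ(\bY^*\bA\bZ)^{-1}\bY^*$, with $\bP_D=\bI$ if $m=0$. We assume one of the two cases of \cite[Theorem 4]{SS1}:
\begin{enumerate}
\item $\bY=\bH\bA\bZ$;
\item $\range(\bY)$ is invariant under $\bH\bA^*$, and $\bY^*\bH^{-1}\bZ$ is nonsingular.
\end{enumerate}
Starting from $\br_0=\bP_D(\bb-\bA\bx_0)\ne\mathbf 0$, the relative residuals of WPD-GMRES are
\[
\rho_k=\frac{\|\br_k\|_\bH}{\|\br_0\|_\bH}
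=\min_{\deg q\le k,\ q(0)=1}\frac{\|q(\bP_D\bA\bH)\br_0\|_\bH}{\|\br_0\|_\bH}.
\]
Let the columns of $\bX$ be a basis of $\mathcal X=\bH\range(\bP_D)$. The \emph{undeflated eigenvalues} $\ii\mu_1,\ii\mu_2,\dots$ are those of the pencil $(\bX^*\bN\bX,\bX^*\bM\bX)$, by nonincreasing modulus, with $\mu_j=0$ for $j>n-m$. Let $\bz^{(j)}$ be $\bM$-orthonormal eigenvectors for the $\lambda_j$. The \emph{spectral deflation space} of \cite{SS1} is $\mathcal Z=\spann\{\bz^{(1)},\dots,\bz^{(m)}\}$.

\begin{lemma}\label{lem:reduce}
Let $\bB$ be the restriction of $\bP_D\bA\bH/\lambda_{\min}(\bH\bM)$ to $\range(\bP_D)$, equipped with the $\bH$-inner product. Then $\bI\le\re\bB\le\kappa(\bH\bM)\bI$, and the phases of $\bB$ are the numbers $\arctan\mu_j$, $j\le n-m$, up to order. If $\range(\bZ)=\mathcal Z$ in case 1, or $\range(\bY)=\mathcal Z$ in case 2, then $|\mu_j|=|\lambda_{m+j}|$.
\end{lemma}

\begin{proof}
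In case 1, $\bP_D$ is the $\bH$-orthogonal projection onto $\ker(\bY^*)$. In case 2, $\bY^*\bA\bH=\mathbf C\bY^*$ with $\mathbf C$ nonsingular, so $\bY^*\bA\bZ$ is nonsingular and $\bA\bH$ maps $\ker(\bY^*)=\range(\bP_D)$ into itself. In both cases, for $\bx\in\range(\bP_D)$ and $\bw=\bH\bx\in\mathcal X$,
\[
\langle\bP_D\bA\bH\bx,\bx\rangle_\bH=\langle\bA\bw,\bw\rangle,\qquad
\|\bx\|_\bH^2=\langle\bH^{-1}\bw,\bw\rangle .
\]
The first two claims follow.

For the last one, note that $\bA\mathcal Z=\bA^*\mathcal Z=\bM\mathcal Z$. In case 1, $\mathcal X=(\bA\mathcal Z)^\perp$. In case 2, $\mathcal X=(\bH^{-1}\mathcal Z)^\perp=(\bA^*\mathcal Z)^\perp$. Either way $\mathcal X=(\bM\mathcal Z)^\perp=\spann\{\bz^{(j)};\,j>m\}$.
\end{proof}

Thus WPD-GMRES has the residuals of standard GMRES applied to $\bB$.

\begin{definition}\label{def:class}
Let $\kappa\ge1$, let $\tau=(\tau_j)_{j\ge1}$ be a nonincreasing sequence of nonnegative numbers, and put $\varphi_j=\arctan\tau_j$. A problem as above is \emph{of class $(\kappa,\tau)$} if $\kappa(\bH\bM)\le\kappa$ and $|\mu_j|\le\tau_j$ for all $j$. For a positive integer $\ell$, we denote by $k_\star=k_\star(\kappa,\tau,\ell)$ the least $k$ such that $\rho_k\le e^{-\ell}$ for all problems of this class, of any order and with any initial residual.
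\end{definition}

For such a problem, \eqref{eq:factor} and Lemma~\ref{lem:reduce} give
\begin{equation}\label{eq:sv}
\sigma_j(\bB)\le\kappa\sqrt{1+\tau_j^2}=\kappa\sec\varphi_j .
\end{equation}

\section{General Convergence in Terms of Phases and Singular Values}\label{sec:general}

In this section $\bB$ is any operator on a finite-dimensional Hilbert space with $\re\bB\ge\bI$, and $\rho_k$ is the relative residual of GMRES applied to $\bB$. Let $\varphi_1\ge\varphi_2\ge\cdots$ be numbers in $[0,\pi/2)$ such that the $j$-th largest modulus of a phase of $\bB$ is at most $\varphi_j$. Define the nonincreasing step function
\[
\Phi(s)=\pi/2\quad(0<s\le2),\qquad \Phi(s)=\varphi_j\quad(j+1<s\le j+2,\ j\ge1).
\]

\begin{theorem}\label{th:general}
Assume that $\re\bB\ge\bI$, $1\le j\le k$ and $\rho_k>0$. Then
\begin{equation}\label{eq:simple}
\rho_k\le2\exp\Bigl(-\frac{3\,(k-j+1)}{8\,\sigma_j(\bB)}\Bigr).
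\end{equation}
Moreover, if $L=\log(2/\rho_k)$ satisfies $4L\le k-j+1$, then
\begin{equation}\label{eq:integral}
\int_{2L/3}^{(k-j+1)/6}\Bigl(2-\frac2\pi\Phi(s)\Bigr)\frac{ds}{s}\le\log\frac{4\,\sigma_j(\bB)}{3}.
\end{equation}
\end{theorem}

For $j=1$, \eqref{eq:simple} is the bound of \cite{BGT} with a smaller constant in the exponent. The point is that the norm may be replaced by $\sigma_j(\bB)$ at a cost of $j-1$ iterations, however large the discarded singular values are and however far $\bB$ is from normal.

The proof needs three lemmas. Fix $k$, normalize $\|\br_0\|=1$, and write $\rho=\rho_k$ and $\br=\br_k=q(\bB)\br_0$. Let $\cK_k=\spann\{\br_0,\dots,\bB^{k-1}\br_0\}$. Since $\rho>0$ and $\bB$ is nonsingular, $\dim\cK_{k+1}=k+1$. Since $\br\perp\bB\cK_k$ while $\langle\bB\br,\br\rangle\ne0$, we have $\br\notin\cK_k$. Hence $\deg q=k$ and $\cK_{k+1}=\cK_k\oplus\spann\{\br\}$. For $t\in\mathbb C$ with $|t|=1$, define $\bB_t$ on $\cK_{k+1}$ by
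\begin{equation}\label{eq:Bt}
\bB_t\by=\bB\by\quad(\by\in\cK_k),\qquad \bB_t\br=2\br+t\rho\,\br_0 .
\end{equation}
This changes the last column of the Arnoldi matrix. Such changes are familiar from harmonic Ritz values \cite{PPV}. The present one has the following two properties.

\begin{lemma}\label{lem:Bt}
The eigenvalues of $\bB_t$, with multiplicity, are the zeros of $P_t(z)=(z-2)q(z)/\rho-t$. Moreover $\re\bB_t\ge\frac34\bI$.
\end{lemma}

\begin{proof}
We have $\bB_t^{\,i}\br_0=\bB^i\br_0$ for $i\le k$. Therefore $\br_0$ is a cyclic vector of $\bB_t$ and $q(\bB_t)\br_0=\br$. By \eqref{eq:Bt}, $P_t(\bB_t)\br_0=\mathbf 0$. As $\deg P_t=k+1$, it is a multiple of the characteristic polynomial.

Now let $\bx=\by+\bv$ with $\by\in\cK_k$ and $\bv=\alpha\br$, so that $\|\bv\|=|\alpha|\rho$. Using $\langle\bB\by,\bv\rangle=0$,
\begin{align*}
\re\langle\bB_t\bx,\bx\rangle
&=\re\langle\bB\by,\by\rangle+2\re\langle\bv,\by\rangle+2\|\bv\|^2+\re\bigl(\alpha t\rho\langle\br_0,\bx\rangle\bigr)\\
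&\ge\|\bx\|^2+\|\bv\|^2-\|\bv\|\,\|\bx\|\ \ge\ \tfrac34\|\bx\|^2 .\qedhere
\end{align*}
\end{proof}

Below, $\sum_\zeta$ denotes a sum over the eigenvalues of $\bB_t$ with multiplicity. The next lemma adapts the majorization of eigenvalue arguments by phases \cite{HS,WCKQ}.

\begin{lemma}\label{lem:args}
For $0\le\varphi\le\pi/2$ and $|t|=1$,
\[
\sum_\zeta(|\arg\zeta|-\varphi)_+\le D(\varphi):=\int_0^\infty(\Phi(s)-\varphi)_+\,ds .
\]
\end{lemma}

\begin{proof}
Let $\bG$ be the restriction of $\bB_t$ to the invariant subspace belonging to the eigenvalues with $\arg\zeta>\varphi$. An $i$-dimensional subspace of $\cK_{k+1}$ meets $\cK_k$ in dimension at least $i-1$, and $\bB_t=\bB$ on $\cK_k$. So \eqref{eq:CF} gives $\psi_i(\bG)\le\psi_{i-1}(\bB)$ for $i\ge2$. Also $\psi_1(\bG)<\pi/2$. By Lemma~\ref{lem:det},
\[
\sum_\zeta(\arg\zeta-\varphi)_+=\sum_i(\psi_i(\bG)-\varphi)\le\frac\pi2-\varphi+\sum_i(\psi_i(\bB)-\varphi)_+ .
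\]
The same argument applies with the signs of all arguments and phases reversed. Adding the two inequalities gives the bound $2(\pi/2-\varphi)+\sum_j(\varphi_j-\varphi)_+=D(\varphi)$.
\end{proof}

We now average over the unit circle. By Jensen's formula,
\[
u(z):=\mean_{|t|=1}\log|P_t(z)|=\log^+\frac{|(z-2)q(z)|}{\rho}\ \ge0,\qquad u(0)=L .
\]
By Lemma~\ref{lem:Bt}, $u$ is harmonic for $\re z<3/4$. For $R\ge0$ put $U(R)=u(-R)$ and
\begin{equation}\label{eq:y}
y(R):=R\,U'(R)=\mean_{|t|=1}\sum_\zeta\re\frac{R}{R+\zeta}=\mean_{|t|=1}\ \re\tr\bigl(R(R\bI+\bB_t)^{-1}\bigr).
\end{equation}
Note that $y(R)>0$ for $R>0$. We shall use twice a consequence of the Herglotz representation: if $h\ge0$ is harmonic in the right half-plane, then
\begin{equation}\label{eq:harnack}
h(w)/w\ \text{ is nonincreasing for } w>0,\quad\text{that is,}\quad wh'(w)\le h(w).
\end{equation}

\begin{lemma}\label{lem:ode}
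Let $F(y)=\int_0^y\bigl(2-\frac2\pi\Phi(s/3)\bigr)ds$. Then $U(R)\ge F(y(R))$ for all $R>0$.
\end{lemma}

\begin{proof}
Fix $\varphi\in[0,\pi/2]$ and let $\nu=\pi/(2\pi-2\varphi)\in[\frac12,1]$. The map $z(w)=-w^{1/\nu}$ takes the right half-plane conformally onto $\Omega=\{z\ne0;\,|\arg z|>\varphi\}$, and takes $R^\nu$ to $-R$.

Let $\zeta$ be an eigenvalue of $\bB_t$. By the Poisson--Jensen formula, $\log|z(w)-\zeta|$ equals the Poisson integral of its boundary values minus $g_\zeta(w)$. Here $g_\zeta=0$ if $\zeta\notin\Omega$, and
\[
g_\zeta(w)=\log\Bigl|\frac{w+\overline{w_0}}{w-w_0}\Bigr|\quad\text{if }\zeta=z(w_0)\in\Omega .
\]
There is no term proportional to $\re w$, because the growth at infinity is logarithmic. Summing over $\zeta$ and averaging over $t$, we obtain
\[
U(R)=h(w)-\mean_{|t|=1}\sum_\zeta g_\zeta(w),\qquad w=R^\nu,
\]
where $h$ is the Poisson integral of the boundary values of $u(z(\cdot))$. In particular $h\ge0$.

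Suppose that $\zeta\in\Omega$, and let $\delta=\nu(|\arg\zeta|-\varphi)$. Since $\re\zeta>0$, we have $0<\delta\le\pi/4$, and $|\arg w_0|=\pi/2-\delta$. For $w=|w_0|e^x$ with $x$ real,
\[
g_\zeta(w)=\artanh\frac{\sin\delta}{\cosh x}\le\tan\delta,\qquad
|wg_\zeta'(w)|=\frac{\sin\delta\,|\sinh x|}{\sinh^2x+\cos^2\delta}\le\frac{\tan\delta}{2}.
\]
As $\tan\delta\le4\delta/\pi$ and $\nu\le1$, it follows that $g_\zeta-wg_\zeta'\le\frac6\pi(|\arg\zeta|-\varphi)_+$ for every $\zeta$.

Now $R\,\frac{d}{dR}=\nu w\frac{d}{dw}$. Hence, by \eqref{eq:harnack} and Lemma~\ref{lem:args},
\[
U(R)-\Bigl(2-\frac{2\varphi}{\pi}\Bigr)y(R)
=(h-wh')-\mean_{|t|=1}\sum_\zeta(g_\zeta-wg_\zeta')\ \ge\ -\frac6\pi D(\varphi).
\]
This holds for every $\varphi$, and we choose $\varphi=\Phi(y/3)$ with $y=y(R)$. Then $D(\varphi)=\int_0^{y/3}\Phi-\varphi y/3$, so that $U(R)\ge2y-\frac6\pi\int_0^{y/3}\Phi=F(y)$.
\end{proof}

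\begin{proof}[Proof of Theorem~\ref{th:general}]
Let $\sigma=\sigma_j(\bB)\ge1$. There is a subspace $\mathcal S\subset\cK_k$ of dimension at least $k-j+1$ on which $\|\bB\by\|\le\sigma\|\by\|$. For $\bv=(\sigma\bI+\bB_t)\by$ with $\by\in\mathcal S$,
\[
2\re\langle\sigma(\sigma\bI+\bB_t)^{-1}\bv,\bv\rangle-\|\bv\|^2=\sigma^2\|\by\|^2-\|\bB\by\|^2\ge0 .
\]
Since $\re(\sigma\bI+\bB_t)^{-1}\ge0$ on the whole space, \eqref{eq:y} gives
\begin{equation}\label{eq:end}
y(\sigma)\ge(k-j+1)/2 .
\end{equation}
Applying \eqref{eq:harnack} to $h(w)=u(3/4-w)$ gives
\begin{equation}\label{eq:start}
U'(R)\le\frac{U(R)}{R+3/4}\le\frac{4L}{3}\qquad(R\ge0).
\end{equation}
Thus $(k-j+1)/2\le4L\sigma/3$, which is \eqref{eq:simple}.

Next, $1\le F'\le2$, and Lemma~\ref{lem:ode} says that $R\,U'(R)\le F^{-1}(U(R))$. Integrating from $R=3/4$ to $R=\sigma$,
\[
\int_{U(3/4)}^{U(\sigma)}\frac{dv}{F^{-1}(v)}\le\log\frac{4\sigma}{3}.
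\]
By \eqref{eq:start}, $U(3/4)\le2L\le F(2L)$. By \eqref{eq:end} and Lemma~\ref{lem:ode}, $U(\sigma)\ge F((k-j+1)/2)$. We shrink the interval of integration accordingly and substitute $v=F(3s)$ to obtain \eqref{eq:integral}.
\end{proof}

\section{The Worst-Case Iteration Count of WPD-GMRES}\label{sec:main}

We return to the class of Definition~\ref{def:class}. Recall that $k_1$ is the first integer $p\ge\ell$ that satisfies \eqref{eq:k1}. Since $\sum_{j=\ell+1}^p\varphi_j/j\le\frac\pi2\log(p/\ell)$, inequality \eqref{eq:k1} holds whenever $p\ge\ell\kappa\sec\varphi_p$. Therefore $k_1$ exists, and
\begin{equation}\label{eq:k1crude}
k_1\le\max\bigl\{j,\ \lceil\ell\kappa\sec\varphi_j\rceil\bigr\}\qquad\text{for every }j\ge1 .
\end{equation}
We also set
\[
\beta_j=\Bigl(1-\frac1{\kappa(1+\tau_j^2)}\Bigr)^{1/2},\qquad
k_2=\min\{p\ge1;\ \beta_1\cdots\beta_p\le e^{-\ell}\}.
\]
We can now state the main result.

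\begin{theorem}\label{th:main}
Let $\kappa\ge1$, let $\tau$ be nonnegative and nonincreasing, and let $\ell$ be a positive integer. For every problem of class $(\kappa,\tau)$, unrestarted WPD-GMRES satisfies
\begin{equation}\label{eq:upper}
\rho_{29k_1}\le e^{-\ell}\qquad\text{and}\qquad\rho_k\le\beta_1\beta_2\cdots\beta_k\quad(k\ge1).
\end{equation}
These bounds give the worst-case count over the class up to an absolute factor:
\begin{equation}\label{eq:twosided}
2^{-18}\min\{k_1,k_2\}\ \le\ k_\star(\kappa,\tau,\ell)\ \le\ \min\{29k_1,\,k_2\}.
\end{equation}
If $\kappa\ge2$, then $2^{-18}k_1\le k_\star\le29k_1$.
\end{theorem}

Before the proof, we note how the theorem relates to \eqref{eq:SS}. For the spectral deflation space we may take $\kappa=\kappa(\bH\bM)$ and $\tau_j=|\lambda_{m+j}|$. A step of GMRES is at least as good as a first step from the current residual, so \eqref{eq:SS} is the case $k=1$ of the second bound in \eqref{eq:upper}. That bound is a short consequence of Moret's inequality and is known for $\kappa=1$; see \cite{Moret,FKLR}. The substance of the theorem is the first bound and its optimality.

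\begin{proof}[Proof of the upper bounds in Theorem~\ref{th:main}]
Let $\bB$ be as in Lemma~\ref{lem:reduce}. Put $p=k_1$ and $k=29p$, and suppose that $\rho_k>e^{-\ell}$. Then $L<\ell+\log2<1.7\,\ell$, so \eqref{eq:integral} applies with $j=p$. Its limits of integration $s_0=2L/3$ and $s_1=(28p+1)/6$ satisfy
\[
s_0<\tfrac{17}{15}\ell,\qquad s_0<\ell+2,\qquad s_1>\tfrac{14}{3}p\ge p+2 .
\]
The factor $2-\frac2\pi\Phi$ is at least $1$ everywhere, and $\int_{\ell+2}^{p+2}\Phi(s)\,ds/s\le\sum_{j=\ell+1}^p\varphi_j/j$. So the left side of \eqref{eq:integral} is at least
\[
\log\frac{s_1}{s_0}+\log\frac{p+2}{\ell+2}-\frac2\pi\sum_{j=\ell+1}^p\frac{\varphi_j}{j}.
\]
By \eqref{eq:k1}, $\frac2\pi\sum_{j=\ell+1}^p\varphi_j/j\le2\log(p/\ell)-\log(\kappa\sec\varphi_p)$. The left side of \eqref{eq:integral} is therefore at least
\[
\log(\kappa\sec\varphi_p)+\log\Bigl(\frac{s_1}{p}\cdot\frac{\ell}{s_0}\cdot\frac{\ell}{\ell+2}\Bigr)
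>\log(\kappa\sec\varphi_p)+\log\Bigl(\frac{14}{3}\cdot\frac{15}{17}\cdot\frac13\Bigr).
\]
The last product is $70/51>4/3$. In view of \eqref{eq:sv}, this contradicts \eqref{eq:integral}.

For the second bound we may assume $\rho_k>0$. Moret's inequality, in the form of \cite[Lemma 4.3]{Blechta}, states that $\rho_k\le\prod_{j=1}^k\sigma_j(\bI-\bB^{-1})$. Since $\bB^{-*}\bB^{-1}\le\bB^{-*}(\re\bB)\bB^{-1}=\re\bB^{-1}$,
\[
(\bI-\bB^{-1})^*(\bI-\bB^{-1})\le\bI-\re\bB^{-1}.
\]
By \eqref{eq:factor}, $\re\bB^{-1}=(\re\bB)^{-1/2}(\bI+\bK^2)^{-1}(\re\bB)^{-1/2}$, and its $j$-th smallest eigenvalue is at least $1/(\kappa(1+\tau_j^2))$. Hence $\sigma_j(\bI-\bB^{-1})\le\beta_j$.
\end{proof}

\begin{remark}
If $\tau$ is constant and $\varphi=\varphi_1$, then \eqref{eq:k1} gives
\[
k_1\le\bigl\lceil\ell\,(\kappa\sec\varphi)^{\pi/(2\pi-2\varphi)}\bigr\rceil .
\]
This is the exponent found in \cite{CEMMU} for normal matrices with spectrum in a sector of half-angle $\varphi$. In general, \eqref{eq:k1} can be read as letting the half-angle shrink to $\varphi_j$ by the time of iteration $j$.
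\end{remark}

\section{Problems That Attain the Bound}\label{sec:lower}

The lower bound is attained by diagonal matrices. Call a finite list $z_1,z_2,\dots$ \emph{admissible} if $1\le\re z_i\le\kappa$ and $|\arg z_i|\le\varphi_i$ for all $i$. The next lemma is the minimax property of normal matrices \cite{GG}.

\begin{lemma}\label{lem:diag}
Suppose that $(z_i)$ is admissible and $\varepsilon>e^{-\ell}$. If $\max_i|q(z_i)|\ge\varepsilon$ for every polynomial $q$ with $\deg q\le k$ and $q(0)=1$, then $k_\star>k$.
\end{lemma}

\begin{proof}
The problem $\bA=\operatorname{diag}(z_i)$, $\bH=\bI$, $m=0$ is of class $(\kappa,\tau)$. By the Hahn--Banach theorem there are $c_i$ with $\sum|c_i|\le1/\varepsilon$ and $q(0)=\sum c_iq(z_i)$ whenever $\deg q\le k$. Let $\br_0$ have entries $|c_i|^{1/2}$. If $q(0)=1$, then $1\le\|\br_0\|\,\|q(\bA)\br_0\|$. Hence $\rho_k\ge\|\br_0\|^{-2}\ge\varepsilon$.
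\end{proof}

The same example serves for any prescribed $m$: append $m$ diagonal entries $1+\ii(\tau_1+1)$, which the spectral deflation space removes.

To pass from curves to finite lists we use the points $X_d=\{\cos(\pi i/(4d));\ 0\le i\le4d\}$. Let $\mathcal E$ be the closed ellipse with foci $\pm1$ and semiaxes $5/3$ and $4/3$.

\begin{lemma}\label{lem:norming}
Let $d\ge4$ and let $f$ be entire, with $\max_{[-1,1]}|f|=1$. If $f$ is a polynomial of degree at most $d$, or if $|f|\le e^{d/4}$ on $\mathcal E$, then $\max_{X_d}|f|\ge1/2$.
\end{lemma}

\begin{proof}
For a polynomial $Q$ of degree at most $d$, Bernstein's inequality for $Q(\cos\theta)$ gives $\max_{X_d}|Q|\ge(1-\pi/8)\max_{[-1,1]}|Q|\ge\frac35\max_{[-1,1]}|Q|$. This settles the first case. In the second, the Chebyshev series of $f$ truncated at degree $d$ differs from $f$ on $[-1,1]$ by at most $e^{d/4}3^{-d}\le e/81<1/25$; see \cite[Theorem 8.2]{Trefethen}. So $\max_{X_d}|f|\ge\frac35\cdot\frac{24}{25}-\frac1{25}>\frac12$.
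\end{proof}

We also need two classical estimates.
\begin{itemize}
\item \emph{Bernstein--Walsh} \cite[Chapter 5]{Ransford}. If $\deg f\le k$ and $|f|\le1$ on a nondegenerate continuum $E$, then $\log|f|\le k\,g_E$, where $g_E$ is the Green function with pole at infinity. The capacity of $E$ is at least a quarter of its diameter.
\item \emph{Ahlfors--Beurling} \cite[Section IV.6]{GM}. Let $\Omega\subset\{|z|<R\}$ be a Jordan domain that meets the circle $|z|=s$ in a set of length $s\Theta(s)$. The harmonic measure of $\partial\Omega\cap\{|z|=R\}$ at $z_0\in\Omega$ is at most $\frac8\pi\exp\bigl(-\pi\int_{|z_0|}^R\frac{ds}{s\Theta(s)}\bigr)$.
\end{itemize}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th:main}]
Throughout, $q$ is a polynomial with $\deg q\le k$ and $q(0)=1$. There are three cases.

\medskip\noindent
\emph{1. The case $k_1\le256\,\ell$.} We show that $k_\star>\min\{\ell,k_2\}/7$. Let $k=\lfloor\min\{\ell,k_2\}/7\rfloor$; we may assume $k\ge1$. Put $\delta_j=\min\{1,\max\{\kappa-1,\tau_j\}\}$. This sequence is nonincreasing, and $\beta_j^2\le2\delta_j$. Since $4k<k_2$ and $(\beta_j)$ is nonincreasing,
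\[
(\beta_1\cdots\beta_k)^2\ge(\beta_1\cdots\beta_{4k})^{1/2}>e^{-\ell/2}.
\]
In particular $\delta_k>0$. For $1\le j\le k+1$ set $z_j=1+\omega_j\delta_j(k+1-j)/k$, where $\omega_j=1$ if $\kappa-1\ge\tau_j$ and $\omega_j=\ii$ otherwise. This list is admissible and $|z_j|\le2$. Comparing $|z_i-1|$ with $|z_j-1|$ gives $|z_i-z_j|\ge\delta_i(j-i)/k$ for $i<j$. Hence
\[
\prod_{j\ne i}|z_i-z_j|\ge\delta_1\cdots\delta_k\,(i-1)!\,(k+1-i)!\,k^{-k}.
\]
Lagrange interpolation, evaluated at $0$, now gives
\[
1\le\frac{4^kk^k}{k!\,\delta_1\cdots\delta_k}\max_i|q(z_i)|\le\frac{(8e)^k}{(\beta_1\cdots\beta_k)^2}\max_i|q(z_i)| .
\]
As $(8e)^k\le e^{\ell/2}$, Lemma~\ref{lem:diag} applies. Thus $k_\star>\min\{\ell,k_2\}/7\ge2^{-11}\min\{k_1,k_2\}$. If $\kappa\ge2$, then $\beta_j^2\ge1/2$ and so $k_2\ge\ell$; hence $k_\star\ge2^{-11}k_1$.

\medskip
In the two remaining cases, $p=k_1-1\ge256\,\ell$. This $p$ violates \eqref{eq:k1}, so
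\begin{equation}\label{eq:fail}
\kappa\sec\varphi_p>\Bigl(\frac p\ell\Bigr)^2\exp\Bigl(-\frac2\pi\sum_{j=\ell+1}^p\frac{\varphi_j}{j}\Bigr)\ge\frac p\ell .
\end{equation}

\noindent
\emph{2. The case $k_1>256\,\ell$ and $\kappa<2$.} By \eqref{eq:fail}, $\tau_p\ge p/(2\ell)-1\ge p/(4\ell)$. Let $k=\lfloor p/16\rfloor$. The $4k+1\le p$ points $1+\ii\tau_px$, $x\in X_k$, are admissible. The Green function of $[-1,1]$ at $\ii/\tau_p$ is $\operatorname{arsinh}(1/\tau_p)\le1/\tau_p$, so
\[
\max_{x\in[-1,1]}|q(1+\ii\tau_px)|\ge e^{-k/\tau_p}\ge e^{-\ell/4}.
\]
By Lemma~\ref{lem:norming}, $|q|\ge\frac12e^{-\ell/4}>e^{-\ell}$ at one of the points. Hence $k_\star>p/16\ge k_1/32$.

\medskip\noindent
\emph{3. The case $k_1>256\,\ell$ and $\kappa\ge2$.} We place the eigenvalues on a curve whose argument decreases as its modulus grows.

\emph{The curve.} Let $p_h=2^{h+8}\ell$ and $\alpha_h=\varphi_{p_h}$ for $h\ge0$, and let $J$ be the largest index with $p_J\le p$. Define radii by
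\[
R_J=R:=(\kappa-1)\sec\varphi_p,\qquad R_{h-1}=2^{-2+2\alpha_h/\pi}R_h\quad(1\le h\le J),
\]
and by $R_h=2^{h-J}R$ for $h>J$. Consecutive radii have ratios in $[2,4]$. Splitting the sum at the $p_h$ gives
\[
\sum_{j=\ell+1}^p\frac{\varphi_j}{j}\le\Bigl(\frac{9\pi}{2}+\sum_{h=1}^J\alpha_h\Bigr)\log2 .
\]
Since $p/\ell\ge2^{J+8}$, \eqref{eq:fail} yields $2R\ge\kappa\sec\varphi_p>2^7R/R_0$. In particular $R_0>1$.

Let $w_h=R_he^{\ii\alpha_h}$ and $\xi_h=\log(w_h/w_{h-1})$, and define the entire functions
\[
\gamma_0(x)=w_0\,\frac{1+x}{2},\qquad\gamma_h(x)=w_h\,e^{(x-1)\xi_h/2}\quad(1\le h\le J).
\]
The arcs $\gamma_h([-1,1])$ form a curve from $0$ to $w_J$, along which the modulus increases and the argument does not increase. Let $E$ be the union of this curve and its complex conjugate. Since $|\xi_h|^2\le(\log4)^2+\pi^2/4<2.1^2$,
\begin{equation}\label{eq:ellipse}
|\gamma_h(x)|\le e^{2.8}R_h\le32R_h\le R_{h+5}\qquad(x\in\mathcal E,\ 0\le h\le J).
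\end{equation}

\emph{The list.} Let $d_h=2^{h+2}\ell$. For $h=0,\dots,J$ in turn, list the points $1+\gamma_h(x)$, $x\in X_{d_h}$, and their conjugates. For $z\in E\setminus\{0\}$ we have $\varphi_p\le|\arg z|<\pi/2$ and $|z|\le R$, so $0\le\re z\le\kappa-1$. The points of level $h$ are among the first
\[
\sum_{i\le h}2(4d_i+1)\le9\sum_{i\le h}d_i<2^{h+7}\ell
\]
of the list. Their arguments have modulus at most $\alpha_{\max\{h-1,0\}}\le\varphi_{2^{h+7}\ell}$. The list is therefore admissible.

\emph{Growth of polynomials.} Let $k=\lfloor2^{-17}p\rfloor$, $S=\max_{z\in E}|q(1+z)|$, $f(z)=q(1+z)/S$ and $v=\log^+|f|$. We claim that
\begin{equation}\label{eq:growth}
v(z)\le6k\,2^{h-J}\le2^{h-5}\ell\qquad(|z|\le R_h,\ h\ge0).
\end{equation}
The second inequality follows from $p<2^{J+9}\ell$. The set $E$ lies in $|z|\le R$ and has capacity at least $R/4$. The Bernstein--Walsh estimate thus gives $v(z)\le k\log(4+4|z|/R)$. This proves the claim for $h\ge J$, and shows that $v\le k\log8$ on $|z|=R$.

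Let $h<J$, and suppose first that $\alpha_J>0$. Then $E$ cuts the disk $|z|<R$ into two Jordan domains. For $R_{i-1}<s<R_i$, each has $\Theta(s)\le2(\pi-\alpha_i)$, and hence
\[
\pi\int_{R_{i-1}}^{R_i}\frac{ds}{s\Theta(s)}\ge\log2\qquad(1\le i\le J).
\]
The function $v$ is subharmonic and vanishes on $E$. By the Ahlfors--Beurling estimate, $v\le\frac8\pi2^{h-J}k\log8\le6k\,2^{h-J}$ on $|z|\le R_h$. If $\alpha_J=0$, we apply this argument to the curve with the same radii and with angles $\max\{\alpha_i,\epsilon\}$, on which $v$ tends uniformly to $0$ as $\epsilon\to0$. This proves \eqref{eq:growth}.

\emph{Conclusion.} The maximum $1$ of $|f|$ on $E$ is attained on some arc $\gamma_h([-1,1])$ or on its conjugate. By symmetry assume the former. By \eqref{eq:ellipse} and \eqref{eq:growth}, $|f\circ\gamma_h|\le\exp(2^h\ell)=e^{d_h/4}$ on $\mathcal E$. Lemma~\ref{lem:norming} gives $|q|\ge S/2$ at some point of the list. Since $R_0>1$, \eqref{eq:growth} also gives $1/S=|f(-1)|\le e^{\ell/32}$. Finally $\frac12e^{-\ell/32}>e^{-\ell}$, so Lemma~\ref{lem:diag} gives $k_\star>2^{-17}p\ge2^{-18}k_1$.
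\end{proof}

\section{Illustrations}\label{sec:illustr}

We evaluate $k_1$ in several situations. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

\subsection{Illustration: the effect of deflation}

When $\bH$ is a good preconditioner for $\bM$, the count takes a simple form.

\begin{corollary}\label{cor:T}
Let $T=\min_{j\ge1}\bigl\{j+\ell\sqrt{1+\tau_j^2}\bigr\}$. Then $k_\star\le29\kappa T$ for $\kappa\ge1$, and $k_\star\ge2^{-20}T$ for $\kappa\ge2$.
\end{corollary}

\begin{proof}
By \eqref{eq:k1crude}, $k_1\le\kappa T$. Conversely, let $p=k_1$, $c=\cos\varphi_p$ and $\delta=1-2\varphi_p/\pi\le c$. Since $\sum_{j=\ell+1}^p\varphi_j/j\ge\varphi_p\log(p/(2\ell))$, \eqref{eq:k1} gives $(p/\ell)^{1+\delta}\ge1/(2c)$. Hence
\[
p/\ell\ge\tfrac12c^{\delta-1}\ge\tfrac12c^{\,c}/c\ge1/(3c).
\]
So $T\le p+\ell/c\le4k_1$, and Theorem~\ref{th:main} applies.
\end{proof}

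Let $T_m$ be the value of $T$ for $\tau_j=|\lambda_{m+j}|$. Then $T_m\le T_0\le T_m+m$. For fixed $\kappa\ge2$, spectral deflation therefore changes the order of the worst-case count only once $m$ is at least comparable to the undeflated count. This agrees with an experiment in \cite{SS1}, in which deflating $10$ vectors halves $|\lambda_{m+1}|$ but lowers the count only from $341$ to $331$.

\subsection{Illustration: low rank and power-law decay}

\begin{corollary}\label{cor:examples}
Let $\kappa\ge2$.
\begin{enumerate}
\item The supremum of $k_\star$ over all $\tau$ with $\tau_{r+1}=0$ is $\asymp r+\sqrt{\kappa\,\ell\,(\ell+r)}$, with absolute constants.
\item If $\tau_j=\eta j^{-1/d}$ with $\eta\ge1$ and $d\ge1$, then, with constants depending only on $d$,
\begin{equation}\label{eq:power}
k_\star\asymp\ell\sqrt\kappa+\min\bigl\{(\kappa\eta\ell)^{d/(d+1)},\ (\kappa\eta^d\ell)^{1/2}\bigr\}.
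\end{equation}
\item For fixed $\tau$ and $\ell$, the ratio $k_\star/\sqrt\kappa$ stays bounded as $\kappa\to\infty$ if and only if $\sum_j\tau_j/j<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{th:main} it suffices to estimate $k_1$. Note that $k_1\ge\ell\sqrt\kappa$ always.

1. For $p>r$ the right side of \eqref{eq:k1} is at most $(\kappa\ell\max\{\ell,r\})^{1/2}$, which gives the upper bound. The lower bound is immediate if $r\le\ell$. If $r>\ell$, let $\tau_1=\dots=\tau_r\to\infty$. Eventually \eqref{eq:k1} fails for all $p\le r$. For $p>r$ its right side tends to a limit that is at least $\ell\sqrt\kappa\,(r/(2\ell))^{1/2}$.

2. Let $j_0=\eta^d$. From $\varphi_j\le\tau_j$ and $\pi/2-\varphi_j\le1/\tau_j$ we get
\[
\sum_{j>j_0}\frac{\varphi_j}{j}\le1+d,\qquad\sum_{j\le j_0}\frac{\pi/2-\varphi_j}{j}\le d .
\]
If $j_0\le\ell$, the right side of \eqref{eq:k1} is $\asymp\ell\sqrt\kappa$, and so is that of \eqref{eq:power}. If $j_0>\ell$, the square of the right side of \eqref{eq:k1} is $\asymp\kappa\ell\eta\,p^{1-1/d}$ for $\ell\le p\le j_0$, and $\asymp\kappa\ell j_0$ for $p\ge j_0$. It is thus comparable to the smaller of these two expressions. Solving for $p$ gives the minimum in \eqref{eq:power}, which in this case is at least $\ell\sqrt\kappa$.

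3. The series converges if and only if $\sum\varphi_j/j$ does. If it converges, the right side of \eqref{eq:k1} is at most $C(\tau)\ell\sqrt\kappa$. If it diverges, then $k_1/\sqrt\kappa\ge\exp(\frac1\pi\sum_{j=\ell+1}^{k_1}\varphi_j/j)\to\infty$.
\end{proof}

The first item applies whenever $\operatorname{rank}\bN\le r$, whatever the size of $\bN$. The condition in the third item is the one that defines the Matsaev ideal.

\subsection{Illustration: Convection-Diffusion-Reaction}

Consider $c_0u+\mathbf a\cdot\nabla u-\nu_0\Delta u=f$ on a bounded domain in $\mathbb R^d$, with homogeneous Dirichlet conditions, $c_0\ge0$, $\nu_0>0$ and $\operatorname{div}\mathbf a=0$. For a conforming Galerkin discretization, with $\bw$ the coefficient vector of $u$,
\[
|\langle\bN\bw,\bw\rangle|\le\|\mathbf a\|_\infty\|\nabla u\|\,\|u\|,\qquad
\langle\bM\bw,\bw\rangle\ge\nu_0\|\nabla u\|^2 .
\]
Let $\Lambda_j$ be the $j$-th Dirichlet eigenvalue of the Laplacian. On a subspace of codimension at most $j-1$ we have $\|u\|\le\Lambda_j^{-1/2}\|\nabla u\|$. Applying the Courant--Fischer theorem to each sign of $\im\lambda$ gives
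\[
|\lambda_{2j-1}|\le\frac{\|\mathbf a\|_\infty}{\nu_0\sqrt{\Lambda_j}};
\]
estimates of this kind are known, see \cite[Section 2.3]{FKLR}. By Weyl's law, $|\lambda_j|\le\eta j^{-1/d}$ with $\eta=\max\{1,C\|\mathbf a\|_\infty/\nu_0\}$, where $C$ depends only on the domain.

The upper bound in \eqref{eq:power} therefore holds on every mesh and for every hpd preconditioner with $\kappa(\bH\bM)\le\kappa$, even without deflation. For $d=2$ and fixed $\kappa$ it is $O(\ell+(\eta\ell)^{2/3})$. From the same data, \eqref{eq:SS} gives a count of order $\eta^2\ell$, and the product in \eqref{eq:upper} gives one of order $\eta\sqrt\ell$ when $\ell\le\eta^2$. The lower bound in \eqref{eq:power} concerns the class, and we do not claim it for this particular equation.

For comparison, take the rectangle of \cite{SS2} that is built from $\kappa$ and $|\lambda_1|$. After scaling, it contains the segment $1+\ii\kappa|\lambda_1|\,[-1,1]$. As in case 2 of Section~\ref{sec:lower}, no polynomial bound on it can certify the tolerance $e^{-\ell}$ in fewer than $\kappa|\lambda_1|\ell$ iterations.

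Table~\ref{tab:counts} evaluates these bounds for the most nonsymmetric convection-diffusion test in \cite{SS1}, without deflation and at tolerance $10^{-10}$. Only the rounded data reported there are used. They give $|\lambda_1|\approx64.6$. Through \eqref{eq:sv}, they also give $\sigma_{201}(\bB)\le10$ for $\bH=\bM^{-1}$, and $\sigma_{1001}(\bB)\le69$ for the domain decomposition preconditioner $\bH_{\rm DD}$.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|ccc|c}
$\bH$ & $\kappa(\bH\bM)$ & bound \eqref{eq:SS} & rectangle & bound \eqref{eq:simple} & observed in \cite{SS1}\\
\hline
$\bM^{-1}$ & $1$ & $1.9\cdot10^5$ & $>1400$ & $840$ & $341$\\
$\bH_{\rm DD}$ & $16.2$ & $3.1\cdot10^6$ & $>24000$ & $5400$ & $352$
\end{tabular}
\caption{Iteration counts certified by each bound, rounded.}
\label{tab:counts}
\end{table}

\section{Conclusions}

For systems with positive definite Hermitian part, an hpd preconditioner used as the weight, and either type of deflation in \cite{SS1}, we have determined the worst-case iteration count of unrestarted WPD-GMRES up to an absolute factor. The data are an upper bound for $\kappa(\bH\bM)$ and upper bounds for the moduli of all undeflated eigenvalues. Since the lower bound is attained by diagonal matrices, nonnormality costs at most a constant factor within this class. The result shows how the decay of the pencil spectrum speeds up the iteration, and how large a spectral deflation space must be before it changes the order of the worst-case count. The best constants remain open. So does an explanation of the remaining gap in the second row of Table~\ref{tab:counts}, which probably requires more information on $\bH$ than $\kappa(\bH\bM)$.

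\end{document}
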